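# Sparse Support Vector Machines over Decentralized Networks in Diameter Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many communication rounds a decentralized network needs to learn a sparse support vector machine (SVM) as accurately as if its data were pooled. Existing bounds for linearly convergent methods charge one mixing or one traversal of the network each time the error is halved. We show that, for identically distributed data, the time of a bounded number of traversals suffices in total. Our algorithm corrects delayed gradients from distant nodes with convolution-smoothed gradients from nearer nodes, using a bandwidth that depends on the distance. Under a local sample size condition that does not involve the number of nodes, it attains the pooled minimax rate in $O(D)$ rounds on every connected graph of diameter $D$. The bound contains no spectral gap, logarithm or condition number, and $\Omega(D)$ rounds are necessary on every graph. We also determine the best accuracy of every node at every time, up to constant factors in time and accuracy. Under a beta-min condition, the support is recovered exactly in $O(D)$ rounds.

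## 1 Introduction

When data are spread over hospitals, sensors or mobile devices that talk only to their neighbors, the time needed to fit a model is largely the time spent passing messages. Decentralized statistical learning therefore aims to match the pooled estimator in as few rounds as possible.

The sparse SVM is a demanding case, because the dimension is high and the hinge loss is nonsmooth. Chen, Qiao and Zhu (2025) smooth the loss by convolution and apply a generalized ADMM. With $N$ observations, $p$ covariates and sparsity $s$, their deCSVM estimate has error $O_p\{(s\log p/N)^{1/2}+\gamma^t\}$ after $t$ rounds. The factor $\gamma<1$ depends on the network and the data, and is not quantified.

Even an ideal bound of this kind leaves a gap. Suppose that every traversal of a network of diameter $D$ halved the error. The pooled rate would then cost about $D\log\{N/(s\log p)\}$ rounds, although information crosses the network in $D$ rounds. On a bounded-degree expander with many nodes, this is $D^2$ against $D$. We therefore ask: *Can a network fit a sparse SVM in the same order of time that it needs to compute one average?*

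We show that it can, by a *multiscale convoluted SVM*. Write $d=s\log(ep/s)$, and let $n$ be the local sample size. Our contributions are the following.

- *Optimal round complexity on every graph.* With messages of $O(p)$ numbers, all nodes reach the minimax error $(d/N)^{1/2}$ in $O(D)$ rounds, and this order cannot be improved. The result holds on every connected graph if $n\gtrsim d^{1+\xi}$ for a fixed $\xi>0$, and on bounded-degree graphs if $n\gtrsim d$. For arbitrary graphs and arbitrary $n\ge1$, $O\{D\log(2d)\}$ rounds suffice.
- *The whole learning curve.* Under either of these conditions on $n$, each node attains after $t$ rounds the minimax rate of all the data within distance $ct$. No procedure can beat the rate of the data within distance $t$.
- *Support recovery in the same time.* Under a beta-min condition, the support is recovered when $N$ exceeds $s^3\log p$ by logarithmic factors. Chen, Qiao and Zhu (2025) require $N\gg s^{16/3}\log p$ and an irrepresentable condition.

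The proofs combine a statistical fact with a geometric one. A subsample estimates *differences* of the population hinge gradient with small relative error, provided that the bandwidth is matched to its size. In addition, every graph has a node around which the amount of data grows fast enough at all radii simultaneously.

### 1.1 Related Works

For sparse linear regression on $m$ nodes, Maros et al. (2024) obtain the pooled rate in order $(1-\rho)^{-1}\log m\,\log(N/d)$ rounds, where $1-\rho$ is the spectral gap and the condition number is fixed. Yang, Shi and Zhu (2026) prove a comparable bound for sparse quantile regression when $n\gtrsim ms\log(pm)$. With a central server, one-shot averaging of SVMs restricts the number of machines (Lian and Fan, 2018), and multi-round methods relax this restriction by using more rounds (Wang et al., 2019; Jordan, Lee and Yang, 2019).

For unrelated local objectives, Scaman et al. (2017) show that black-box methods need order $D\log(1/\epsilon)$ rounds to reach accuracy $\epsilon$. Removing the logarithm thus has to exploit the statistical similarity of the nodes. Richards and Rebeschini (2019) use this similarity to weaken the dependence on the network when local samples are large. Tyurin and Richtárik (2024) and Kluger, Attia and Koren (2026) give rates that are optimal up to logarithms in stochastic gradient models. We know of no earlier bound of order $D$ on all graphs, even for sparse least squares.

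Several of our ingredients are borrowed. Convolution smoothing comes from Fernandes, Guerre and Horta (2021) and Wang et al. (2022). Correcting a local loss with a global gradient is the idea of Shamir, Srebro and Zhang (2014) and Jordan, Lee and Yang (2019). Tan, Battey and Zhou (2022) use it with one local and one global bandwidth. Telescoping over samples of different sizes underlies multilevel Monte Carlo (Giles, 2008) and nested variance reduction (Zhou, Xu and Gu, 2020). Pipelining on spanning trees appears in Vogels et al. (2021) and Tyurin and Richtárik (2024). Our thresholding arguments follow Jain, Tewari and Kar (2014) and Ndaoud (2020). What is new is the coupling of delay, subsample size and bandwidth, and the proof that it yields $O(D)$ rounds on every graph.

### 1.2 Paper Organization and Notations

Section 2 describes the method, Section 3 states its guarantees, and Section 4 concludes. Complete proofs follow in the Supplementary Material.

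The constants $C$ and $c$ depend only on the constants in the assumptions, while $C_*$ and $c_*$ are absolute. All may change from line to line. We write $|\cdot|_q$ for vector norms and $\|\cdot\|$ for the spectral norm. A vector is $k$-sparse if it has at most $k$ nonzero entries. The map $T_k$ keeps the $k$ entries of largest magnitude and sets the others to zero. The map $T_{k,\lambda}$ first removes all entries of magnitude at most $\lambda$ and then applies $T_k$.

## 2 Methodology

### 2.1 Model Setup

The network is an undirected graph with $m\ge2$ nodes and diameter $D$. The observations $(x_i,Y_i)\in\mathbb R^p\times\{-1,1\}$, $i\le N$, with $p\geq2$, are divided among the nodes in a fixed way. The covariates may include an intercept. Let $B(\ell,r)$ be the set of nodes within distance $r$ of node $\ell$, and let $N(\ell,r)$ be the number of observations that they hold.

In one round, each node may send a bounded number of $p$-vectors to each neighbor. Local computation is not counted. The graph and the local sample sizes are known.

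Put $z_i=Y_ix_i$. The target is the $s$-sparse minimizer $\beta^*$ of
$$Q(\beta)=E(1-z^{\mathsf T}\beta)_+ .$$
We set $n_0=C_0d$ for a sufficiently large constant $C_0$. This is the order of the smallest sample from which $\beta^*$ can be estimated to constant accuracy.

### 2.2 A Multiscale Convolution-type Smoothing Procedure

Let $K(u)=\frac34(1-u^2)_+$, and define the smoothed hinge loss
$$L_h(t)=\int(1+hu-t)_+K(u)\,du .$$
One ordinary node $o$, called the *hub*, carries the iterate. Data near the hub respond quickly but are few. Distant data are plentiful but respond late. A *plan* $(o,\Lambda,\tau,r_0)$ describes this trade-off. It consists of a hub, a number $\Lambda\ge2$, and integers $\tau\ge1$ and $r_0\ge0$ such that
$$N(o,r_0)\ge n_0\Lambda,\qquad N(o,a\tau)\ge\min(N,n_0\Lambda^{a+1})\quad(a=1,2,\dots).\tag{1}$$

Let $J$ be the smallest $a\ge1$ with $n_0\Lambda^{a+1}\ge N$. For $a=0,\dots,J$, put
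$$M_a=\min(N,\lceil n_0\Lambda^{a+1}\rceil),\qquad h_a=(d/M_a)^{1/3}.$$
Let $I_a$ index the $M_a$ observations stored nearest to the hub, with ties broken in a fixed way. Thus $I_J$ is the full sample. The hinge gradient and the smoothed gradient at level $a$ are
$$g_a(\beta)=-\frac1{M_a}\sum_{i\in I_a}z_i1\{z_i^{\mathsf T}\beta<1\},\qquad \tilde g_a(\beta)=\frac1{M_a}\sum_{i\in I_a}L'_{h_a}(z_i^{\mathsf T}\beta)z_i .$$
Given iterates $\beta_0,\dots,\beta_{i-1}$, let $b=\min(i,J)$ and estimate $\nabla Q(\beta_{i-1})$ by
$$w_i=g_b(\beta_{i-b})+\sum_{a=1}^{b-1}\{\tilde g_a(\beta_{i-a})-\tilde g_a(\beta_{i-a-1})\}.\tag{2}$$
With $\nabla Q$ in place of each sample gradient, (2) telescopes to $\nabla Q(\beta_{i-1})$. Level $a$ uses only iterates that are at least $a$ steps old. Old increments are large and are measured on many observations. Recent increments are small, so a few nearby observations measure them well enough.

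Smoothing makes the error of each difference proportional to the increment. For the raw hinge loss, that error scales like the square root of the increment. The smoothing bias also multiplies the increment, so it disappears as the iterates settle.

### 2.3 Pipelined Hard Thresholding

The constants $\kappa$ and $\varrho$ below come from the assumptions in Section 3. Let $\bar h$ be a sufficiently small constant, and set
$$\vartheta=\kappa^2/8,\quad k=\min\{p,\lceil(1+\vartheta^{-2})s\rceil\},\quad \nu=\lceil8\kappa^{-2}\log\Lambda\rceil,\quad \nu_0=\lceil \bar h^{-3}\rceil .$$

**Algorithm 1 (Multiscale convoluted SVM).** The inputs are a plan and a threshold $\lambda\ge0$.

1. Start from $y=0$ and repeat the following $\nu_0$ times. Compute the average gradient $\hat g$ of the loss $L_{\bar h}$ over $I_0$ at $y$, and set
$$y\leftarrow(1-\bar h^2)y-\bar h^2\varrho\,T_s(\hat g)/|T_s(\hat g)|_2,$$
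with $0/0=0$. Then put $\beta_0=T_k(y)$.
2. For $i=1,2,\dots$, receive $w_i$, start from $y=\beta_{i-1}$, and repeat $\nu$ times
$$y\leftarrow T_{k,\lambda}\big[y-\kappa\{w_i+\tilde g_0(y)-\tilde g_0(\beta_{i-1})\}\big].\tag{3}$$
Put $\beta_i=y$ and send it down a shortest-path tree rooted at the hub.

Step 1 is the Frank–Wolfe method (see Jaggi, 2013). Every update consists of matrix-vector products and thresholding. If $r_0=0$, Step 1 and the inner loop (3) need no communication.

**Lemma 2.1 (Schedule).** *Algorithm 1 can be run so that the hub obtains $\beta_i$ after $2\nu_0r_0+2i(\tau+\nu r_0)$ rounds. Each edge carries at most two vectors in each direction per round.*

An outer step may thus take far fewer than $D$ rounds. The last lemma of this section supplies a good hub on every graph.

**Lemma 2.2 (Hub).** *Suppose that $N(\ell,R)\ge n_*>0$ for all nodes $\ell$ and some integer $R\ge0$. Then there is a node $o$ such that*
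$$N(o,r)\ge\min\{N,\ n_*(N/n_*)^{r/(16D)}\}\quad\text{for every integer } r\ge\max(1,48R).$$

## 3 Theoretical Properties

Let $\mathcal U=\{\beta:|\beta-\beta^*|_2\le r_*\}$ for a constant $r_*>0$. The following assumptions are in force throughout.

- **(A1)** The graph is connected, and the observations are independent and identically distributed.
- **(A2)** For some $\sigma\ge1$, $E\exp\{(v^{\mathsf T}x)^2/\sigma^2\}\le2$ for every unit vector $v$.
- **(A3)** The minimizer $\beta^*$ is $s$-sparse, and $|\beta^*|_2\le\varrho$.
- **(A4)** On $\mathcal U$, the Hessian $H(\beta)$ of $Q$ exists, is Lipschitz in the spectral norm, and has eigenvalues in $[\kappa,\kappa^{-1}]$.
- **(A5)** For $\beta\in\mathcal U$, the variable $z^{\mathsf T}\beta$ has a density bounded by a constant.

Assumptions (A4) and (A5) are population conditions. They play the role of the information matrix and density conditions of Wang et al. (2019) and Chen, Qiao and Zhu (2025). Assumption (A2) is stronger than the sub-exponential condition in the latter paper. No initial estimate is assumed.

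**Theorem 1 (Linear Convergence).** *Run Algorithm 1 with any plan and $\lambda=0$. With probability at least $1-e^{-3d}$,*
$$|\beta_i-\beta^*|_2\le C\{\Lambda^{-i/6}+(d/N)^{1/2}\}\quad\text{for all } i\ge0 .$$

The contraction per step is governed by the growth of the data around the hub. Lemma 2.2 converts this into a bound in terms of the diameter. We say that *the pooled rate is reached in $T$ rounds* if, after $T$ rounds, all nodes hold a common $k$-sparse $\hat\beta$ that satisfies $|\hat\beta-\beta^*|_2\le C(d/N)^{1/2}$ with probability at least $1-e^{-3d}$.

**Theorem 2 (Diameter Time).** *Let $N\ge2n_0$.*

*(i) If every ball of radius $R$ holds at least $n_*\ge2n_0$ observations, the pooled rate is reached in*
$$T\le C_*\Big\{D+\frac{\log(N/n_*)}{\log(n_*/n_0)}\Big\}+CR\log(N/n_0)$$
*rounds.*

*For the remaining parts, let each node hold $n$ observations.*

*(ii) If $n\ge2n_0$ and the degrees are at most $\Delta$, then $T\le C_*D\{1+\log(\Delta+1)/\log(n/n_0)\}$.*

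*(iii) If $n\ge2n_0^{1+\xi}$ with $\xi\in(0,1]$, then $T\le C_*D/\xi$ on every graph.*

*(iv) For every $n\ge1$, $T\le CD\log n_0$ on every graph.*

In (ii) and (iii), the condition number affects $n_0$ and the local work, but not the constant $C_*$. By (i), paths and cubic grids of fixed dimension need $O(D)$ rounds even with one observation per node. By (iv), the same holds on every graph when $p$ is fixed.

In (i) and (ii), only iterates and gradients are exchanged. In (iii) and (iv), a hub of very high degree first receives one observation from each neighbor. In (iii), this is never needed if all degrees are below $n$.

For comparison, consider deCSVM with the $\ell_1$ penalty, started at zero. When its updates are summed over the nodes, the dual variables cancel. A weighted average of the iterates therefore moves only $O_p(h)$ per round in the direction of $\beta^*$. With the prescribed bandwidth, deCSVM needs at least order $(N/\log p)^{1/4}$ rounds, even on the complete graph.

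The next theorem describes the accuracy at every node and every time.

**Theorem 3 (Minimax Learning Curve).** *Let each node hold $n$ observations.*

*(i) Let $\Phi\ge1$ be the coefficient of $D$ in any applicable part (ii)–(iv) of Theorem 2. There is a protocol whose estimate at node $\ell$ after $t$ rounds satisfies, for each $\ell$ and $t$,*
$$\Pr\Big[|\hat\beta^{(\ell)}_t-\beta^*|_2^2\le \frac{Cd}{N(\ell,\lfloor t/(12\Phi)\rfloor)}\Big]\ge1-e^{-3d}.$$

*(ii) Let $s\ge2$ and $p\ge C_*s$. For every protocol, even with unlimited messages, and for each $\ell$ and $t$, there is a distribution satisfying (A2)–(A5) with absolute constants under which*
$$\Pr\Big[|\hat\beta^{(\ell)}_t-\beta^*|_2^2\ge c_*\min\Big\{1,\frac d{N(\ell,t)}\Big\}\Big]\ge\frac12 .$$

*(iii) In the setting of (ii), suppose that after $t$ rounds each node has squared error at most $Ad/N<c_*$ with probability greater than $1/2$, under all these distributions. Then $2t+1\ge c_*D/A$.*

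Thus, whenever $\Phi$ is bounded, the round complexity is of exact order $D$ on each individual graph. The attainable accuracy then depends on the network only through the sizes of its balls.

Finally, let $S$ be the support of $\beta^*$, and put $H=H(\beta^*)$, $G=g_J(\beta^*)$ and $\omega=\log(eN/d)$. Define $\beta^{\rm or}$ by
$$\beta^{\rm or}_S=\beta^*_S-H_{SS}^{-1}G_S,\qquad \beta^{\rm or}_{S^c}=0 .$$
This is the leading term in the Bahadur representation of the pooled SVM that knows $S$ (Koo et al., 2008).

**Theorem 4 (Support Recovery).** *Take $\lambda=c_0(\log p/N)^{1/2}$ with $c_0$ sufficiently large. Suppose that $\min_{j\in S}|\beta_j^*|\ge C\lambda$ and $s^3\omega^{12}\log p/N\le c$, with $C$ sufficiently large and $c$ sufficiently small. Within twice the number of rounds in Theorem 2, all nodes obtain $\hat\beta$ such that, with probability at least $1-e^{-3d}-1/p$,*
$$\operatorname{supp}(\hat\beta)=S,\qquad|\hat\beta-\beta^{\rm or}|_2\le C\omega^3(d/N)^{3/4}.$$

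## 4 Conclusion

A network can learn a sparse SVM at the pooled rate in time proportional to its diameter. The logarithmically many iterations of a linearly convergent method are still performed, but they overlap, and each waits only for nearby data.

Three questions remain. First, we do not know whether the factor $\log n_0$ in Theorem 2(iv) is necessary when local samples are small and balls grow quickly. Second, the tuning uses bounds on $s$ and on the constants in the assumptions. We have not optimized the constants or studied the method numerically. Third, the correction (2) relies on a common distribution, and it would be useful to know how much heterogeneity it tolerates.

## Supplementary Material

### A. Proofs of Lemmas 2.1 and 2.2

**Proof of Lemma 2.1.** One evaluation over $I_0$ requires a broadcast and a summation to depth $r_0$, which take $2r_0$ rounds. This accounts for Step 1 and the inner loops.

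Restart the clock after Step 1, and put $\bar\tau=2\tau+2\nu r_0$. The hub finishes $\beta_i$ at time $i\bar\tau$ provided that $w_i$ arrives at time $t_i=(i-1)\bar\tau+2\tau$. At time $t_i-r$, each participating node of depth $r$ adds its terms of (2) to the partial sums from its children and forwards the result.

If the node holds data in $I_a$, with $1\le a\le\min(i,J)$, then $r\le a\tau$ by (1). Its level-$a$ term needs only iterates up to $\beta_{i-a}$. These have arrived by time $(i-a)\bar\tau+r\le t_i-r$. The outer loop and the inner loop each put at most one vector on a directed edge per round. ∎

**Proof of Lemma 2.2.** Write $V(\ell,r)=N(\ell,r)/n_*$ and $A=N/n_*$. Let $X$ be a maximal set of nodes with pairwise distances greater than $2R$. Every node is within $2R$ of $X$.

Each node of $B(\ell,2r)$ is within $r$ of $B(\ell,r)$, and hence within $r+2R$ of some $x\in X\cap B(\ell,r+2R)$. For these $x$, the balls $B(x,R)$ are disjoint and lie in $B(\ell,r+3R)$. There are therefore at most $V(\ell,r+3R)$ such $x$, and
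$$V(\ell,2r)\le\max_{\ell'\in B(\ell,r+3R)}V(\ell',r+3R)^2.\tag{4}$$

Let $D'\in[D,2D)$ be a power of two, and let $q_0$ be the smallest element of $\{1,2,4,\dots\}$ that exceeds $6R$. If $q_0>D'$, then $48R\ge D$ and any node works.

Otherwise, start from any node $\ell_{D'}$, for which $V(\ell_{D'},D'+6R)=A$. Apply (4) with $r=q+3R$, successively for $q=D'/2,D'/4,\dots,q_0$. This gives nodes $\ell_q$ with
$$V(\ell_q,q+6R)\ge A^{q/D'},\qquad \operatorname{dist}(\ell_{2q},\ell_q)\le q+6R\le2q-1 .$$
Put $o=\ell_{q_0}$. Summing the distances shows that $B(\ell_q,q+6R)\subseteq B(o,4q-3)$.

Now let $r\ge\max(1,48R)\ge4q_0-3$, and take the largest power of two $q$ with $4q-3\le r$. Then $q\ge q_0$ and $q>r/8$. If $q\ge D'$, then $r\ge D$ and $N(o,r)=N$. Otherwise $V(o,r)\ge A^{q/D'}\ge A^{r/(16D)}$. ∎

### B. Uniform Concentration

Let $\bar k=\min\{p,\max(5k,\nu_0s)\}$, so that $\bar k\le Cs$. Let $|w|_*$ be the supremum of $v^{\mathsf T}w$ over $3k$-sparse unit vectors $v$. Let $\mathcal U'$ be the ball of radius $r_*/2$ about $\beta^*$. Write $P$ for expectation and $P_I$ for the average over an index set $I$. The constants in this section do not depend on $C_0$, which is chosen last.

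We use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) in the following form. Let a class of sets have shatter coefficient $\mathbb S$, and let $|I|=M$. With probability at least $1-\pi$, every set $A$ in the class satisfies
$$|P_IA-PA|\le2(\eta PA)^{1/2}+4\eta,\qquad \eta=\{\log\mathbb S(2M)+\log(8/\pi)\}/M.\tag{5}$$

**Lemma B.1.** *Let $|I|=M\ge d$, $\delta_M=(d/M)^{1/2}$ and $\omega_M=\log(eM/d)$. With probability at least $1-e^{-5d\omega_M}$,*
$$\big|(P_I-P)\{(v^{\mathsf T}z)^j1_A\}\big|\le C\omega_M^2\{\delta_M(PA)^{1/2}+\delta_M^2\}$$
*for $j\in\{1,2\}$, all $\bar k$-sparse unit vectors $v$, and all intersections $A$ of two half-spaces with $\bar k$-sparse normals.*

*Proof.* Consider intersections of three such half-spaces, open or closed. By Sauer's lemma,
$$\log\mathbb S(2M)\le3\log\binom p{\bar k}+Cs\log(eM/s)\le Cd\omega_M .$$
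Hence (5) holds with $\eta\le C\delta_M^2\omega_M$ and $\pi=e^{-5d\omega_M}/2$.

Let $U^2=4\sigma^2\omega_M$, and let $f$ be $v^{\mathsf T}z$ clipped to $[-U,U]$. Then $f^j1_A$ is a signed integral of indicators of the sets $A\cap\{\pm v^{\mathsf T}z>t\}$, with total weight at most $2U^j\le C\omega_M$. So (5) gives the stated bound for $f^j1_A$.

The clipping error is at most $\psi_v=\{(v^{\mathsf T}z)^2-U^2\}_+$, which is convex in $v$. Taking $1/2$-nets shows that the $\bar k$-sparse unit vectors lie in the convex hull of at most $\binom p{\bar k}5^{\bar k}\le e^{Cd}$ vectors of norm at most 2. For each of these vectors, (A2) gives
$$P\exp\{\psi_v/(4\sigma^2)\}\le1+2e^{-\omega_M}\le1+d/M .$$
Thus $P\psi_v\le C\delta_M^2$ and $\Pr(MP_I\psi_v>4\sigma^2t)\le e^{d-t}$. Take $t=Cd\omega_M$, and use a union bound and convexity. Outside an event of probability $e^{-5d\omega_M}/2$, we obtain $\sup_vP_I\psi_v\le C\delta_M^2\omega_M$. ∎

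Put $\epsilon_a=(d/M_a)^{1/5}$ and $\delta=(d/N)^{1/2}$.

**Lemma B.2.** *With probability at least $1-e^{-3d}$, the following hold for all $a\le J$.*

*(a) For $\bar k$-sparse $\beta$, the average gradient over $I_a$ of the hinge loss, or of any $L_h$, is within $C\epsilon_a$ of its expectation in $|\cdot|_*$.*

*(b) For $k$-sparse $\beta,\beta'\in\mathcal U'$,*
$$|\tilde g_a(\beta)-\tilde g_a(\beta')-\nabla Q(\beta)+\nabla Q(\beta')|_*\le C\epsilon_a|\beta-\beta'|_2 .$$

*(c) For $k$-sparse $\beta\in\mathcal U'$,*
$$|g_J(\beta)-\nabla Q(\beta)-G|_*\le C\omega^3\delta^{1/2}(|\beta-\beta^*|_2+\delta).$$

*(d) $|G|_*\le C\delta$.*

*Proof.* Apply Lemma B.1 to every $I_a$. Since $M_a\ge2^{a+1}d$ for $a<J$, the failure probabilities sum to at most $2e^{-5d}$.

On $\mathcal U$ we have $\nabla Q(\beta)=-Pz1\{z^{\mathsf T}\beta<1\}$, and $\nabla Q(\beta^*)=0$. So $G$ is an average of centered sub-Gaussian vectors. A union bound over the same nets gives (d) with failure probability $e^{-5d}$. The total failure probability is at most $e^{-3d}$.

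Part (a) follows from Lemma B.1 and the identity $L_h'(t)=-\int1\{t<1+hu\}K(u)\,du$.

For (b), write $h=h_a$, $M=M_a$ and $Q_h(y)=PL_h(z^{\mathsf T}y)$. By homogeneity,
$$Q_h(y)=\int(1+hu)\,Q\{y/(1+hu)\}K(u)\,du .$$
Since $h\le C_0^{-1/3}$, the point $y/(1+hu)$ lies in the interior of $\mathcal U$ whenever $y\in\mathcal U'$ and $|u|\le1$. Differentiating twice and using (A3) and (A4) gives $\|\nabla^2Q_h(y)-H(y)\|\le Ch$.

Next, $L_h''(z^{\mathsf T}y)=h^{-1}K\{(1-z^{\mathsf T}y)/h\}$ is a mixture of indicators of slabs, with total weight $3/(4h)$. Each slab has probability at most $Ch$ by (A5). For $2k$-sparse $y\in\mathcal U'$ and $5k$-sparse unit $v$, Lemma B.1 therefore gives
$$\big|P_{I_a}\{L_h''(z^{\mathsf T}y)(v^{\mathsf T}z)^2\}-v^{\mathsf T}H(y)v\big|\le C\omega_M^2(\delta_Mh^{-1/2}+\delta_M^2h^{-1})+Ch .$$
As $h=\delta_M^{2/3}$, the right side is at most $C\omega_M^2\delta_M^{2/3}\le C\epsilon_a$. This bounds the spectral norm of the Hessian error on every set of at most $5k$ coordinates. Integrating along the segment from $\beta'$ to $\beta$ proves (b).

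For (c), the indicators $1\{z^{\mathsf T}\beta<1\}$ and $1\{z^{\mathsf T}\beta^*<1\}$ differ on two wedges, each an intersection of two half-spaces. On either wedge $A$ we have $|1-z^{\mathsf T}\beta^*|\le|z^{\mathsf T}(\beta-\beta^*)|$. Split according to whether the right side exceeds $\sigma\omega^{1/2}|\beta-\beta^*|_2$. Then (A2) and (A5) give $PA\le C\omega^{1/2}|\beta-\beta^*|_2+\delta^2$. By Lemma B.1, the left side of (c) is at most $C\omega^3(\delta|\beta-\beta^*|_2^{1/2}+\delta^2)$. The arithmetic-geometric mean inequality completes the proof. ∎

### C. Proofs of Theorems 1 and 4

We work on the event of Lemma B.2. Put $\epsilon=C_0^{-1/5}$. By (1) and the definition of $J$,
$$\epsilon_a\le\epsilon\Lambda^{-(a+1)/5}\quad(a<J),\qquad\epsilon_J\le\epsilon\Lambda^{-J/5}.\tag{6}$$
We prove both theorems together, with a target $\beta^\circ$ and an error floor $\phi$ given by
$$(\beta^\circ,\phi)=(\beta^*,\delta)\ \text{ for Theorem 1},\qquad(\beta^\circ,\phi)=(\beta^{\rm or},\omega^3\delta^{3/2})\ \text{ for Theorem 4}.$$
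In both cases $\beta^\circ$ is $s$-sparse, $|\beta^\circ-\beta^*|_2\le C\delta$, and $\omega^3\delta^{3/2}\le C\phi$. Taking $C_0$ large makes $\epsilon$, $\delta$ and $\phi$ as small as we wish.

**Step 1: hard thresholding.** For every $y$ and every $s$-sparse $x$,
$$|T_k(y)-x|_2\le(1+\vartheta)|y-x|_* .\tag{7}$$
This is trivial if $k=p$. Otherwise, let $A$ be the $k$ retained indices and $F=\operatorname{supp}(x)\setminus A$. At least $k-s$ indices of $A$ lie outside $\operatorname{supp}(x)$, and the entries of $y$ there dominate those on $F$. Hence $|y_F|_2^2\le s(k-s)^{-1}|(y-x)_A|_2^2$. Since $T_k(y)-x=(y-x)_{A\cup F}-y_F$, we obtain (7).

**Step 2: one update.** We claim that, for $y\in\mathcal U'$ and any vector $u$,
$$|T_{k,\lambda}(y-\kappa u)-\beta^\circ|_2\le(1-\kappa^2/2)|y-\beta^\circ|_2+2|u-\nabla Q(y)-G|_*+C\phi.\tag{8}$$
Write
$$y-\kappa u-\beta^\circ=[y-\beta^\circ-\kappa\{\nabla Q(y)-\nabla Q(\beta^\circ)\}]-\kappa\{u-\nabla Q(y)-G\}-\kappa\{\nabla Q(\beta^\circ)+G\}.$$
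By (A4), the first term has norm at most $(1-\kappa^2)|y-\beta^\circ|_2$. For Theorem 1, the last term is $-\kappa G$, so (8) follows from (7) and Lemma B.2(d).

For Theorem 4, put $\zeta=-\kappa\{G+H(\beta^{\rm or}-\beta^*)\}$, which vanishes on $S$. The last term differs from $\zeta$ by at most $C\delta^2$ in Euclidean norm. Each coordinate of $\zeta$ and of $\beta^{\rm or}-\beta^*$ has the form $v^{\mathsf T}G$, for a deterministic $v$ of bounded norm. With probability at least $1-1/p$, all these coordinates are at most $C(\log p/N)^{1/2}$ in magnitude. On this event, $|\zeta|_\infty\le\vartheta\lambda$ and $|\beta^{\rm or}_j|\ge\lambda/\vartheta$ for $j\in S$.

Write $x=y-\kappa u=\beta^{\rm or}+w+\zeta$. Let $x'$ be $x$ with its entries of magnitude at most $\lambda$ removed.

- If $j\notin S$ is retained, then $|x_j|\le|w_j|+\vartheta|x_j|$.
- If $j\in S$ is removed, then $|\beta^{\rm or}_j|\le|w_j|+\vartheta|\beta^{\rm or}_j|$.
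- In the other two cases, $x'_j-\beta^{\rm or}_j$ equals $0$ or $w_j$.

Thus $|x'_j-\beta^{\rm or}_j|\le|w_j|/(1-\vartheta)$ for all $j$. Apply (7) to $x'$. Since $(1+\vartheta)(1-\vartheta)^{-1}(1-\kappa^2)\le1-\kappa^2/2$, we again obtain (8).

**Step 3: initialization.** Write $h=\bar h$. The iterates in Step 1 of the algorithm are $\nu_0s$-sparse and have norm at most $\varrho$. The vector $x=-\varrho T_s(\hat g)/|T_s(\hat g)|_2$ minimizes $\hat g^{\mathsf T}x$ over $s$-sparse vectors of norm at most $\varrho$. Hence $\hat g^{\mathsf T}(x-\beta^*)\le0$, and Lemma B.2(a) gives $\nabla Q_h(y)^{\mathsf T}(x-\beta^*)\le C\epsilon$.

The function $Q_h$ is convex, and its Hessian has norm at most $C'/h$ everywhere, with $C'$ independent of $h$. Therefore one update changes the gap $\Gamma=Q_h(y)-Q_h(\beta^*)$ to at most
$$(1-h^2)\Gamma+h^2(C\epsilon+2C'\varrho^2h).$$
Initially $\Gamma\le1$. Since $|Q_h-Q|\le h$, after $\nu_0$ updates we have
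$$Q(y)-Q(\beta^*)\le e^{-1/h}+(2C'\varrho^2+2)h+C\epsilon .$$
By convexity and (A4), the left side is at least $\kappa\min(|y-\beta^*|_2,r_*)^2/2$. Choose first $\bar h$ small and then $C_0$ large, so that $|y-\beta^*|_2\le r_*/32$. Then (7) gives $|\beta_0-\beta^*|_2\le r_*/16$, and hence $|\beta_0-\beta^\circ|_2\le r_*/8$.

**Step 4: the delayed recursion.** Let $e_i=|\beta_i-\beta^\circ|_2$, $\gamma=\Lambda^{-1/6}$ and
$$\bar e_i=(r_*/8)\gamma^i+C_1\phi,$$
where $C_1$ is chosen below. We show by induction that $e_i\le\bar e_i$ and that all inner iterates lie in $\mathcal U'$. Step 3 covers $i=0$.

Consider an inner iterate $y\in\mathcal U'$ of outer step $i$, and put $u=w_i+\tilde g_0(y)-\tilde g_0(\beta_{i-1})$. By telescoping, $u-\nabla Q(y)-G$ is a sum of three kinds of terms, which we bound in $|\cdot|_*$.

- By Lemma B.2(b), the error of the level-0 difference is at most $C\epsilon_0(|y-\beta^\circ|_2+e_{i-1})$.
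- Likewise, for $1\le a<b$, the error of the level-$a$ difference is at most $C\epsilon_a(e_{i-a}+e_{i-a-1})$.
- The remaining term is $g_b(\beta_{i-b})-\nabla Q(\beta_{i-b})-G$. If $i<J$, it is at most $C\epsilon_i$ by (a) and (d). If $i\ge J$, it is at most $C\epsilon_Je_{i-J}+C\phi$ by (c).

With (6), these bounds give
$$|u-\nabla Q(y)-G|_*\le C\epsilon\Big\{|y-\beta^\circ|_2+\sum_{a=1}^i\Lambda^{-a/5}e_{i-a}+\Lambda^{-i/5}\Big\}+C\phi .$$
By the induction hypothesis, $e_{i-a}\le\gamma^{-a}\bar e_i$. Moreover,
$$\sum_{a\ge1}\Lambda^{-a/5}\gamma^{-a}\le\sum_{a\ge1}2^{-a/30}<\infty .$$
The delayed errors are thus summable, uniformly in the number of levels, and
$$|u-\nabla Q(y)-G|_*\le C\epsilon(|y-\beta^\circ|_2+\bar e_i)+C\phi,$$
where $C$ depends on neither $C_1$ nor $C_0$.

Insert this in (8), and choose first $C_1$ and then $C_0$ large. The next inner iterate $y^+$ satisfies
$$|y^+-\beta^\circ|_2\le(1-\kappa^2/4)|y-\beta^\circ|_2+\kappa^2\bar e_i/8 .$$
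After $j$ inner steps, the error is therefore at most $(1-\kappa^2/4)^j\bar e_{i-1}+\bar e_i/2$. This is at most $2\bar e_0=r_*/4+2C_1\phi$, so the iterates stay in $\mathcal U'$ when $C_0$ is large. Finally, $(1-\kappa^2/4)^\nu\le\Lambda^{-2}\le\gamma/2$ and $\gamma\bar e_{i-1}\le\bar e_i$. Hence $e_i\le\bar e_i$, which completes the induction and proves Theorem 1.

**Step 5: the support.** Put
$$i_*=\lceil3\log_\Lambda(N/n_0)\rceil,\qquad\text{so that}\qquad\gamma^{i_*}\le(n_0/N)^{1/2}.\tag{9}$$
For Theorem 4, take $\hat\beta=\beta_{2i_*}$. Then $|\hat\beta-\beta^{\rm or}|_2\le C\omega^3\delta^{3/2}$. Since $d\le3s\log p$, the sample size condition makes this smaller than $\lambda$. The nonzero entries of both $\hat\beta$ and $\beta^{\rm or}$ exceed $\lambda$ in magnitude, so the two vectors have the same support $S$. Section D uses $i_*$ outer steps, so the number of rounds at most doubles. ∎

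### D. Proof of Theorem 2

By Theorem 1, Lemma 2.1 and (9), any plan reaches the pooled rate in
$$T\le2\nu_0r_0+2i_*(\tau+\nu r_0)+D\tag{10}$$
rounds, including a final broadcast.

*(i)* Take the hub of Lemma 2.2. Put $A=N/n_*$ and
$$\Lambda=n_*/n_0,\quad r_0=R,\quad q=\max(1,\log_\Lambda A),\quad\tau=\lceil32D/q\rceil+48R .$$
If $q=1$, then $\tau\ge D$. Otherwise $A^{a\tau/(16D)}\ge\Lambda^{2a}\ge\Lambda^{a+1}$. In both cases (1) holds. Since $\log_\Lambda(N/n_0)\le2q$, we have $i_*\le7q$. Thus (10) is at most $C_*(D+q)+CRq\log\Lambda$, and $q\log\Lambda\le\log(N/n_0)$.

*(ii)* Apply (i) with $R=0$ and $n_*=n$, and use $m\le(\Delta+1)^D$.

*(iii)* Put $\mu=m^{1/(16D)}$. Lemma 2.2 with $R=0$ gives a hub with
$$N(o,r)\ge\min(N,n\mu^r)\qquad(r\ge1).\tag{11}$$
In particular, $B(o,1)$ contains at least $\mu$ nodes. If $\mu>n$, spend one round moving one observation from each neighbor to the hub. This preserves (11). In either case the hub now holds at least $\max(n,\mu)$ observations.

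Use the plan of (i) with $R=0$, $n_*=n$ and the possibly larger value $\Lambda=\max(n,\mu)/n_0$. The verification of (1) and the bound $i_*\le7q$ are unchanged, so $T\le C_*(D+q)$. Since $n_0\le\max(n,\mu)^{1/(1+\xi)}$, we have $\log\Lambda\ge(\xi/2)\log\mu$. Hence $q\le32D/\xi$.

*(iv)* By (iii), we may assume that $n<2n_0^2$. Use the hub in (11).

Suppose first that $\mu\ge(2n_0)^2$. Move one observation from each neighbor to the hub, and take $\Lambda=\mu^{1/2}$, $r_0=0$ and $\tau=2$. Then (1) holds, because $n_0\Lambda\le\mu$ and $n_0\Lambda^{a+1}\le\mu^{2a}$. Also $\log_\Lambda(N/n_0)\le1+32D$, so $T\le C_*D$.

Otherwise $\log m\le32D\log(2n_0)$. If $n\ge2n_0$, part (i) gives $T\le C_*(D+\log m)$, which suffices. If $n<2n_0$, take $\Lambda=2$ and $\tau=r_0=\lceil\log(4n_0)/\log\mu\rceil$. Then (11) implies (1), and $i_*\le C_*\log m$. By (10),
$$T\le C\tau\log m+D\le C(\log m+D\log n_0)\le CD\log n_0 .\qquad∎$$

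### E. Proof of Theorem 3

*(i)* The bounds in Theorem 2(ii)–(iv) remain valid on connected induced subgraphs. A group of nodes with $M<2n_0$ observations outputs zero, and its squared error is at most $\varrho^2\le Cd/M$. At time zero, each node computes an estimate from its own data, using Theorem 1 or the zero vector. This needs no communication.

The protocol then runs stages $r=1,2,4,\dots$. For stage $r$, scan the balls $B(\ell,r)$ in decreasing order of $N(\ell,r)$, and select each ball that is disjoint from those already selected. Every $B(\ell,r)$ then meets a selected ball with at least $N(\ell,r)$ observations.

A selected ball induces a connected graph of diameter at most $2r$. Apply Theorem 2 in all the selected balls in parallel, which takes at most $2\Phi r$ rounds. For $r$ further rounds, each node keeps and forwards the estimate with the largest sample size that it has seen, breaking ties in a fixed way.

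Node $\ell$ now holds an estimate based on at least $N(\ell,r)$ observations. Which estimate it holds does not depend on the data, so the failure probability is that of a single run. Stage $r$ ends by time $6\Phi r$. If $t\ge6\Phi$, some stage with $r\ge t/(12\Phi)$ has thus been completed. If $t<6\Phi$, the estimate from time zero suffices.

*(ii)* Let $Y$ be uniform on $\{-1,1\}$. Let $W\sim\mathcal N(\theta,I_{p-1})$ be independent of $Y$, with $|\theta|_2=1$, and put $x=(1,YW)$. Then $z=(Y,W)$.

Let $\varphi$ and $F$ be the standard normal density and distribution function. Let $t_0\in(-1,0)$ solve $\varphi(t_0)=F(t_0)$, and put $a=1/(1+t_0)$. The gradient of $Q$ at $(0,a\theta)$ is $-(0,\theta)\{F(t_0)-\varphi(t_0)\}=0$, so $\beta^*=(0,a\theta)$. The Hessian there is
$$a^{-1}\varphi(t_0)\,E(zz^{\mathsf T}\mid a\theta^{\mathsf T}W=1),$$
whose eigenvalues are $a^{-1}\varphi(t_0)$ and $a^{-3}\varphi(t_0)$.

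Write $\beta=(\beta_{(1)},\beta_-)$, with intercept $\beta_{(1)}$. Away from $\beta_-=0$, the risk $Q$ is a fixed smooth function of $\beta_{(1)}$, $\theta^{\mathsf T}\beta_-$ and $|\beta_-|_2^2$. Its third derivatives near $\beta^*$ are therefore bounded independently of $p$. Given $Y$, the margin $z^{\mathsf T}\beta$ is normal with variance $|\beta_-|_2^2$. Hence (A2)–(A5) hold with absolute constants whenever $\theta$ is $s$-sparse.

By the sparse Varshamov–Gilbert lemma (Massart, 2007, Lemma 4.10), there is a set $\mathcal V$ of $(s-1)$-sparse unit vectors in $\mathbb R^{p-2}$ with pairwise distances at least $1/2$ and $\log|\mathcal V|\ge c_*d$. As $p\ge C_*s$, we may assume that $\log|\mathcal V|\ge4\log2$. Put $M=N(\ell,t)$ and
$$\theta_v=\big((1-\alpha^2)^{1/2},\ \alpha v\big),\qquad\alpha^2=\min\{1,\log|\mathcal V|/(8M)\},\qquad v\in\mathcal V .$$

After $t$ rounds, the output of node $\ell$ depends on the data only through the $M$ observations in $B(\ell,t)$. The Kullback–Leibler divergence between any two of their laws is at most $2M\alpha^2\le\frac14\log|\mathcal V|$. By Fano's inequality, every test for $v$ errs with probability at least $1/2$ under some $v$. The corresponding vectors $\beta^*$ are at least $a\alpha/2$ apart. So the estimation error is at least $a\alpha/4$ with probability at least $1/2$ under some $v$.

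*(iii)* Along a shortest path of length $D$, choose nodes at spacing $2t+1$. This gives more than $D/(2t+1)$ disjoint balls of radius $t$. One of them has $N(\ell,t)\le N(2t+1)/D$. Applying (ii) at its center gives
$$\frac{Ad}{N}\ge c_*\min\Big\{1,\frac{dD}{N(2t+1)}\Big\},$$
and the claim follows because $Ad/N<c_*$. ∎
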